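\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nh}{\mathcal{N}_h}
\newcommand{\J}{\mathcal{J}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\oq}{\bar q}
\newcommand{\ou}{\bar u}
\newcommand{\oz}{\bar z}
\newcommand{\hq}{\hat q_h}
\newcommand{\half}{\frac12}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Convergence Orders for the State in Constrained\\
Dirichlet Control Problems on Convex Polyhedral Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

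\begin{document}
\maketitle

\begin{abstract}
We determine how fast the optimal state converges when a Dirichlet boundary
control problem with bounds $q_a<0<q_b$ is discretized by linear finite elements
on quasi-uniform meshes of a three-dimensional convex polyhedron. For desired
states in $H^1$ the $L^2$ error is of first order, whatever the edge angles are.
On every convex polyhedron we construct structured meshes and an example with a
smooth optimal control for which no higher order holds, not even in interior
negative norms. If the desired state is also H\"older continuous, and the set
where the scaled normal derivative of the adjoint state is within $t$ of a bound
has area $O(t^\kappa)$, then the supremum of the orders valid for all such data
and meshes is $\min(\pi/\omega,\,3/2,\,1+3\kappa/4)$. Here $\omega$ is the
largest interior edge angle.
\end{abstract}

\section{Introduction}\label{sec:intro}

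Let $\Omega\subset\R^3$ be a bounded convex polyhedron with boundary $\Gamma$,
and let $\alpha>0$ and $q_a<0<q_b$ be real numbers. Our subject is the problem
\begin{subequations}\label{eq:problem}
\begin{equation}
 \text{Minimize } J(q,u)=\half\norm{u-u_d}_{L^2(\Omega)}^2
 +\frac\alpha2\norm{q}_{L^2(\Gamma)}^2,
\end{equation}
where the state $u$ and the control $q$ are coupled by
\begin{equation}
 -\Delta u=0\quad\text{in }\Omega,\qquad u=q\quad\text{on }\Gamma,
\end{equation}
and the control is restricted by
\begin{equation}\label{eq:bounds}
 q_a\le q\le q_b\quad\text{almost everywhere on }\Gamma.
\end{equation}
\end{subequations}
We compare its solution $(\oq,\ou)$ with the approximation $(\oq_h,\ou_h)$ by
linear finite elements on quasi-uniform meshes. The control is discretized either
variationally or by continuous piecewise linear functions.

Error estimates for such problems were obtained by \citet{CR}, \citet{MRV} and
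\citet{AMPR} on polygons and by \citet{DGH} on smooth domains. For convex
polyhedra and $u_d\in H^1(\Omega)$, \citet{PV} proved
\begin{equation}\label{eq:PV}
 \norm{\oq-\oq_h}_{L^2(\Gamma)}\le ch^{\half+s},\qquad
 0<s<s_\Omega=\min\Bigl(\lambda_\Omega-1,\half\Bigr),
\end{equation}
where $\lambda_\Omega=\pi/\omega_\Omega>1$ and $\omega_\Omega$ is the largest
interior edge angle. For $\lambda_\Omega>\frac32$ they obtained the bound
$ch\abs{\ln h}$. The state inherits these rates, which deteriorate to $\half$ as
$\omega_\Omega\to\pi$.

Since the harmonic extension gains half a derivative, one may hope for an
additional factor $h^{1/2}$ in the state error. Without control constraints, a
better rate for the state was derived in two dimensions by \citet{MRV} through a
duality argument. Both \citet{AMPR} and \citet{PW} point out that, to their
knowledge, this argument is limited to unconstrained problems. In the constrained
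case the estimates for the state that we are aware of have the same order as
those for the control. We determine how much can be gained. All results hold for
both control discretizations.
\begin{itemize}
\item \textit{First order for all edge angles.} Under the assumption
$u_d\in H^1(\Omega)$ of \eqref{eq:PV}, and with no condition on the active set,
Theorem~\ref{th:first} gives
\begin{equation}\label{eq:intro1}
 \norm{\ou-\ou_h}_{L^2(\Omega)}\le ch .
\end{equation}

\item \textit{An example in which duality gains nothing.} On every convex
polyhedron there are structured meshes and data with a smooth optimal control
such that the control error in $L^2(\Gamma)$ is $O(h)$, whereas
\[
 \norm{\ou-\ou_h}_{H^{-j}(B)}\ge c_0h
\]
for every ball $B\subset\Omega$, every integer $j\ge0$ and small $h$, with
$c_0=c_0(B,j)>0$; see Theorem~\ref{th:lower}. Hence \eqref{eq:intro1} cannot be
improved. The reason is that the discrete normal derivative of the adjoint state
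oscillates from node to node with amplitude $h$. These oscillations cancel in
weak norms, unless a bound cuts off one half of them.

\item \textit{The sharp order under a measure condition.} Let $\oz$ be the
adjoint state, and suppose that for some $\kappa\ge0$ and all $t>0$
\begin{equation}\label{eq:measure}
 \abs{\Sigma_t}\le ct^\kappa,\qquad
 \Sigma_t=\bigl\{x\in\Gamma:\dist\bigl(\alpha^{-1}\partial_n\oz(x),
 \{q_a,q_b\}\bigr)\le t\bigr\}.
\end{equation}
This is no restriction for $\kappa=0$, and it holds with $\kappa=1$ if the bounds
are crossed transversally. For H\"older continuous $u_d\in H^1(\Omega)$ we prove
\begin{equation}\label{eq:intro2}
 \norm{\ou-\ou_h}_{L^2(\Omega)}\le c\bigl(h^{1+s}+h^{1+\frac34\kappa}\bigr),
 \qquad 0<s<s_\Omega,
\end{equation}
in Theorem~\ref{th:kappa}. The limiting exponent
$\min(\lambda_\Omega,\frac32,1+\frac34\kappa)$ is the best possible for every
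convex polyhedron and every $\kappa$, see Corollary~\ref{cor:sharp}. For
instance, we exhibit a smooth optimal control that touches $q_b$ at a single
point and for which the order is exactly $\frac{11}8$. Raising $q_b$ leaves this
control unchanged and reduces the error to $O(h^{3/2})$.
\end{itemize}
Sharpness refers to the class of all quasi-uniform meshes; better rates on
special meshes are not excluded. Conditions like \eqref{eq:measure} are familiar
from bang-bang control, see \citet{WW} and \citet{DH}, and a related assumption
underlies the superconvergence result of \citet{MR}. For the obstacle problem,
counterexamples to the full gain by duality were given by \citet{CM}.

Section~\ref{sec:reg} recalls the optimality system and the regularity of its
solution. Section~\ref{sec:fem} provides estimates for the discrete state
equation and the discrete normal derivative. The upper bounds \eqref{eq:intro1}
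and \eqref{eq:intro2} are proved in Section~\ref{sec:control}, and the examples
are constructed in Section~\ref{sec:lower}.

\section{Optimal control problem and regularity results}\label{sec:reg}

We assume $u_d\in H^1(\Omega)$ throughout. We write $\norm{\cdot}$,
$(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and
$\norm{\cdot}_\Gamma$, $(\cdot,\cdot)_\Gamma$ for those of $L^2(\Gamma)$. Faces
are relatively open. Let $\rho$ be the distance to $\Gamma$, let $r$ be the
distance to the union of the edges, and put
\[
 \Omega_\delta=\{x\in\Omega:r(x)>\delta\},\qquad
 \Gamma_\delta=\{x\in\Gamma:r(x)>\delta\}.
\]
The positive constants $c$ and $c_0$ may change from line to line. They may
depend on the data, including $u_d$, but not on $h$. All estimates are meant for
sufficiently small $h$.

By convexity, $\Delta$ is an isomorphism from $X=H^2(\Omega)\cap H^1_0(\Omega)$
onto $L^2(\Omega)$. The state $Sq$ belonging to $q\in L^2(\Gamma)$ is defined by
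\begin{equation}\label{eq:veryweak}
 (Sq,\Delta\varphi)=(q,\partial_n\varphi)_\Gamma\quad\text{for all }\varphi\in X.
\end{equation}
We work with the scaled adjoint state $z=\oz/\alpha$. The next proposition
collects Theorems 4, 5 and 9--11 of \citet{PV}.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item The operators $\partial_n\colon X\to H^{1/2}(\Gamma)$,
$S\colon H^{-1/2}(\Gamma)\to L^2(\Omega)$ and
$S\colon H^{1/2}(\Gamma)\to H^1(\Omega)$ are bounded.
\item The unique solution of \eqref{eq:problem} is characterized by the existence
of $z\in X$ with
\begin{equation}\label{eq:optsys}
 \ou=S\oq,\qquad \alpha\Delta z=u_d-\ou,\qquad
 \oq=P_{[q_a,q_b]}(g),\qquad g=\partial_nz,
\end{equation}
where $P_{[q_a,q_b]}$ is the pointwise projection onto $[q_a,q_b]$.
\item We have $z\in C^{1,\gamma}(\bar\Omega)$ for some $\gamma>0$, and $g$ is
continuous and vanishes on all edges. For $0<s<s_\Omega$ we have
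$\rho^{-s}\nabla^2z\in L^2(\Omega)$ and $\ou\in H^{1+s}(\Omega)$.
\end{enumerate}
\end{proposition}

Thus the constraints are inactive near the edges. Away from the edges the adjoint
state is smoother.

\begin{lemma}\label{lem:localreg}
For every $\delta>0$ we have $z\in H^3(\Omega_\delta)$. If $u_d$ is H\"older
continuous, then also $z\in W^{2,\infty}(\Omega_\delta)$, and $g$ is Lipschitz
continuous on $\Gamma_\delta$.
\end{lemma}
\begin{proof}
Off the edges the boundary is flat, so the first claim is local elliptic
regularity for $\Delta z\in H^1(\Omega)$. By Proposition~\ref{prop:known}, $\oq$
is H\"older continuous. The same is then true of $\ou$, see
\citet[Theorem 8.29]{GT}, and the local Schauder estimates give the rest.
\end{proof}

We call an exponent $s$ \emph{admissible} if $0<s<s_\Omega$, or if $s=\half$ and
$z\in W^{2,\infty}(\Omega)$. With the weight $\sigma=\rho+h$, every admissible
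$s$ satisfies
\begin{equation}\label{eq:admissible}
 \norm{\sigma^{-1}\nabla^2z}\le ch^{s-1}\qquad\text{and}\qquad
 \ou\in H^{1+s}(\Omega).
\end{equation}
In the first case we use $\sigma^{-1}\le h^{s-1}\rho^{-s}$. In the second we use
$\norm{\sigma^{-1}}\le ch^{-1/2}$, the inclusion $\oq\in H^1(\Gamma)$, and the
fact that $S$ maps $H^1(\Gamma)$ into $H^{3/2}(\Omega)$, see
\citet[Theorem 5.15]{JK}.

\section{Discretization estimates for the state equation and the normal
derivative}\label{sec:fem}

We consider a shape regular, quasi-uniform family of conforming tetrahedral
meshes with maximal cell diameter $h$. Let $\widehat V_h$ be the space of
continuous piecewise linear functions, $V_h=\widehat V_h\cap H^1_0(\Omega)$, and
$V_h^\partial$ the space of traces of $\widehat V_h$. We use the Ritz projection
$R_h$ onto $V_h$, the $L^2(\Gamma)$ projection $P_h^\partial$ onto
$V_h^\partial$, the Lagrange interpolation $i_h$, and the interpolation
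$\tilde i_h$ of \citet{SZ}, which preserves boundary values in $V_h^\partial$.
For a Lipschitz function $\chi$, a cell $K$ and $v_h\in\widehat V_h$ we have
\begin{equation}\label{eq:product}
 \norm{\nabla i_h(\chi v_h)-\chi\nabla v_h}_{L^\infty(K)}
 \le c\norm{\nabla\chi}_{L^\infty(K)}\norm{v_h}_{L^\infty(K)}.
\end{equation}
To see this, subtract from $\chi$ one of its values on $K$, which changes neither
side, and apply an inverse inequality.

The discrete state $S_hq\in\widehat V_h$ has the trace $P_h^\partial q$ and
satisfies $(\nabla S_hq,\nabla v_h)=0$ for all $v_h\in V_h$. By
\citet[Theorem 13]{PV},
\begin{equation}\label{eq:Sh}
 \norm{(S-S_h)q}\le ch^{\half+t}\norm{q}_{H^t(\Gamma)},\qquad 0\le t\le\half.
\end{equation}
In particular, $S_h\colon L^2(\Gamma)\to L^2(\Omega)$ is uniformly bounded. We
also use the standard bound
$\norm{\varphi-R_h\varphi}+h\norm{\nabla(\varphi-R_h\varphi)}
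\le ch^2\norm{\Delta\varphi}$ for $\varphi\in X$, and two pointwise estimates.
For Lipschitz functions $\varphi\in H^1_0(\Omega)$ and fixed $\delta>0$,
\begin{align}
 \norm{\nabla(\varphi-R_h\varphi)}_{L^\infty(\Omega)}
 &\le c\norm{\nabla(\varphi-i_h\varphi)}_{L^\infty(\Omega)},\label{eq:global}\\
 \norm{\nabla(\varphi-R_h\varphi)}_{L^\infty(\Omega_{2\delta})}
 &\le c\bigl(\norm{\varphi-i_h\varphi}_{W^{1,\infty}(\Omega_\delta)}
 +\norm{\varphi-R_h\varphi}\bigr).\label{eq:local}
\end{align}
On convex polyhedra these are due to \citet{GLRS} and
\citet[Corollary 1]{DLSW}, respectively.

For $\varphi\in X$, the discrete variational normal derivative
$N_h\varphi\in V_h^\partial$ is given by
\[
 (N_h\varphi,v_h)_\Gamma=(\nabla R_h\varphi,\nabla v_h)+(\Delta\varphi,v_h)
 \quad\text{for all }v_h\in\widehat V_h.
\]
The choice $v_h=S_hq$ shows $N_h\varphi=S_h^*\Delta\varphi$, while
$\partial_n\varphi=S^*\Delta\varphi$ by \eqref{eq:veryweak}. With
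$e_\varphi=\varphi-R_h\varphi$, Green's formula gives
\begin{equation}\label{eq:flux}
 (\partial_n\varphi-N_h\varphi,w_h)_\Gamma=(\nabla e_\varphi,\nabla w_h)
 \quad\text{for all }w_h\in\widehat V_h.
\end{equation}
Hence, for all $w\in H^1(\Omega)$ and $w_h\in\widehat V_h$,
\begin{equation}\label{eq:flux2}
 (\partial_n\varphi-N_h\varphi,w)_\Gamma
 =(\partial_n\varphi-N_h\varphi,w-w_h)_\Gamma
 -(\nabla e_\varphi,\nabla(w-w_h))+(\nabla e_\varphi,\nabla w).
\end{equation}

\begin{lemma}\label{lem:state}
For admissible $s$ and all $q\in L^2(\Gamma)$ we have
\[
 \norm{(S-S_h)q}\le ch^{1+s}+ch^{\half}\norm{\oq-q}_\Gamma.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Sh} it suffices to treat $q=\oq$. Let $\varphi\in X$ with
$\norm{\Delta\varphi}=1$. Then
$((S-S_h)\oq,\Delta\varphi)=(\partial_n\varphi-N_h\varphi,\oq)_\Gamma$, and the
adjoint of \eqref{eq:Sh} with $t=0$ gives
$\norm{\partial_n\varphi-N_h\varphi}_\Gamma\le ch^{1/2}$. We use \eqref{eq:flux2}
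with $w=\ou$ and $w_h=\tilde i_h\ou$. The last term vanishes because $\ou$ is
harmonic. By \eqref{eq:admissible}, the other two are bounded by
$ch^{1/2}h^{1/2+s}$ and $ch\,h^s$.
\end{proof}

The next proof uses the distance to the boundary as a weight, in the manner of
\citet{PW} and \citet{PV}.

\begin{lemma}\label{lem:linear}
For all $\varphi\in X$ and $\psi_h\in V_h^\partial$ we have
\[
 \abs{(\partial_n\varphi-N_h\varphi,\psi_h)_\Gamma}
 \le ch^2\norm{\sigma^{-1}\nabla^2\varphi}\,\norm{\psi_h}_{H^{1/2}(\Gamma)}.
\]
\end{lemma}
\begin{proof}
Let $\norm{\psi_h}_{H^{1/2}(\Gamma)}=1$, $w=S\psi_h$ and $w_h=S_h\psi_h$. Since
$w_h$ is discrete harmonic and $w$ is harmonic, \eqref{eq:flux} yields
\[
 (\partial_n\varphi-N_h\varphi,\psi_h)_\Gamma
 =(\nabla(\varphi-i_h\varphi),\nabla w_h)
 =(\nabla(\varphi-i_h\varphi),\nabla(w_h-w)).
\]
The values of $\sigma$ on a patch of cells are comparable, so that
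$\norm{\sigma^{-1}\nabla(\varphi-i_h\varphi)}\le
ch\norm{\sigma^{-1}\nabla^2\varphi}$. It remains to show
$\norm{\sigma\nabla(w-w_h)}\le ch$.

Write $w-w_h=\eta+\eta_h$ with $\eta=w-\tilde i_hw$ and $\eta_h\in V_h$. We use
the $H^1$ stability of $\tilde i_h$ on the cells within distance $3h$ of $\Gamma$
and its approximation property on the others. Together with the interior estimate
$\norm{\rho\nabla^2w}\le c\norm{\nabla w}$ for harmonic functions, this gives
\[
 \norm{\eta}+\norm{\sigma\nabla\eta}
 \le ch\bigl(\norm{\nabla w}+\norm{\rho\nabla^2w}\bigr)\le ch.
\]
By \eqref{eq:Sh} we then also have $\norm{\eta_h}\le ch$. For
$v_h=i_h(\sigma^2\eta_h)\in V_h$, estimate \eqref{eq:product} and an inverse
inequality give
$\norm{\sigma^{-1}(\nabla v_h-\sigma^2\nabla\eta_h)}\le c\norm{\eta_h}\le ch$.
From $(\nabla\eta_h,\nabla v_h)=-(\nabla\eta,\nabla v_h)$ we conclude
$\norm{\sigma\nabla\eta_h}^2\le ch\norm{\sigma\nabla\eta_h}+ch^2$, and the
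assertion follows.
\end{proof}

\section{Discretization of the optimal control problem}\label{sec:control}

Let $Q_h=L^2(\Gamma)$ for the variational discretization of \citet{Hinze}, and
$Q_h=V_h^\partial$ for the piecewise linear one. Let $Q_{\mathrm{ad},h}$ consist
of the functions in $Q_h$ that satisfy \eqref{eq:bounds}, and let $\Pi_h$ be the
$L^2(\Gamma)$ projection onto this closed convex set. The discrete control
$\oq_h$ minimizes $J(q,S_hq)$ over $Q_{\mathrm{ad},h}$, and $\ou_h=S_h\oq_h$. We
set
\[
 e=z-R_hz,\qquad g_h=N_hz,\qquad \hq=\Pi_hg_h.
\]
Since $\alpha g_h=S_h^*(u_d-\ou)$, the discrete optimality condition reads
\begin{equation}\label{eq:discopt}
 \oq_h=\Pi_h\bigl(g_h+\alpha^{-1}S_h^*(\ou-\ou_h)\bigr).
\end{equation}
Both the upper and the lower bounds will be derived from properties of $\hq$.

\subsection{Estimates for the auxiliary control}

Let $\Nh$ be the set of boundary nodes. For $y\in\Nh$ let
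$\phi_y\in\widehat V_h$ be the nodal basis function, and put
\[
 \omega_y=\Gamma\cap\supp\phi_y,\qquad m_y=(g-g_h,\phi_y)_\Gamma.
\]
For the variational discretization we have $\hq=P_{[q_a,q_b]}(g_h)$. For the
piecewise linear one, varying a single nodal value gives
\begin{equation}\label{eq:nodal}
 (\hq-g_h,\phi_y)_\Gamma\,(t-\hq(y))\ge0\quad\text{for all }t\in[q_a,q_b].
\end{equation}
In both cases, therefore,
\begin{equation}\label{eq:sign}
 (\hq-g_h,\phi_y)_\Gamma\le0\ \text{ if }\hq>q_a\text{ on }\omega_y,\qquad
 (\hq-g_h,\phi_y)_\Gamma\ge0\ \text{ if }\hq<q_b\text{ on }\omega_y.
\end{equation}

\begin{proposition}\label{prop:E}
Let $E_h=\abs{g-g_h}+\abs{\oq-\hq}$ and let $\delta>0$ be fixed.
\begin{enumerate}
\item We have $\norm{E_h}_{L^\infty(\Gamma)}\to0$ as $h\to0$, and
$\norm{E_h}_{L^2(\Gamma_\delta)}\le ch$.
\item If $u_d$ is H\"older continuous, then
$\norm{\nabla e}_{L^\infty(\Omega_\delta)}
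+\norm{E_h}_{L^\infty(\Gamma_\delta)}\le ch$.
\item If $z\in W^{2,\infty}(\Omega)$, then
$\norm{\nabla e}_{L^\infty(\Omega)}+\norm{E_h}_{L^\infty(\Gamma)}\le ch$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $b_y=h^{-2}\abs{m_y}+\osc_{\omega_y}g$. We proceed in three steps.

1. We show that there is $\tau>0$ such that
\begin{equation}\label{eq:decay}
 \max_{\omega_x}E_h^2\le c\sum_{y\in\Nh}\exp(-\tau\abs{x-y}/h)\,b_y^2
 \quad\text{for all }x\in\Nh.
\end{equation}
This extends the exponential locality of the $L^2$ projection, see \citet{DDW},
to $\Pi_h$. The function $d_h=g_h-i_hg$ clearly satisfies
\begin{equation}\label{eq:dh}
 (d_h,\phi_y)_\Gamma\,d_h(y)\le ch^2b_y\abs{d_h(y)}\quad\text{for all }y\in\Nh.
\end{equation}
In the piecewise linear case so does $d_h=\hq-i_h\oq$. Indeed,
\[
 d_h=(\hq-g_h)+\bigl(g(y)-\oq(y)\bigr)
 +\bigl[(g_h-g)+(g-g(y))-(i_h\oq-\oq(y))\bigr].
\]
The first term contributes a nonpositive amount to the left side of
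\eqref{eq:dh}, by \eqref{eq:nodal} with $t=\oq(y)$. So does the second, because
$\oq(y)=P_{[q_a,q_b]}(g(y))$. The bracket, tested with $\phi_y$, is bounded by
$ch^2b_y$.

Let $w_y=\exp(-\tau\abs{x-y}/(2h))$ with $\tau\le1$, and $\xi_y=w_yd_h(y)$.
Multiplying \eqref{eq:dh} by $w_y^2$ and summing, we get
\[
 \sum_{y,y'}(\phi_y,\phi_{y'})_\Gamma\,\frac{w_y}{w_{y'}}\,\xi_y\xi_{y'}
 \le ch^2\sum_yw_yb_y\abs{\xi_y}.
\]
The mass matrix has nonnegative entries and eigenvalues comparable to $h^2$, and
$\abs{w_y/w_{y'}-1}\le\tau$ for neighboring nodes. For small $\tau$ the left side
is thus at least $c_0h^2\sum_y\xi_y^2$. Hence
$d_h(x)^2\le c\sum_yw_y^2b_y^2$. The errors $g-i_hg$ and $\oq-i_h\oq$ are bounded
by $b_x$ on $\omega_x$, and in the variational case
$\abs{\oq-\hq}\le\abs{g-g_h}$. This proves \eqref{eq:decay}.

2. The kernel in \eqref{eq:decay} has uniformly bounded row and column sums, and
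by \eqref{eq:flux}
\begin{equation}\label{eq:my}
 \abs{m_y}\le ch^2\norm{\nabla e}_{L^\infty(\supp\phi_y)}.
\end{equation}
From \eqref{eq:global} and Proposition~\ref{prop:known} we obtain
$\max_yb_y\to0$, and thus the uniform convergence. In the same way we obtain the
third assertion. Nodes at a fixed positive distance from $x$ contribute an
exponentially small amount to \eqref{eq:decay}. The second assertion therefore
follows from \eqref{eq:local}, \eqref{eq:my} and Lemma~\ref{lem:localreg}.

3. For the $L^2$ estimate it likewise suffices to show
$\sum_{y\in\Nh\cap\Gamma_\delta}b_y^2\le c$ for every $\delta>0$. By
Lemma~\ref{lem:localreg}, $g$ is locally in $H^{3/2}\subset W^{1,4}$ on each
face. Morrey's inequality gives
$(\osc_{\omega_y}g)^2\le ch\norm{\nabla g}_{L^4(\omega_y)}^2$. There are
$O(h^{-2})$ boundary nodes, so the sum of these terms is bounded by the
Cauchy--Schwarz inequality.

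Next we write $z=z_1+z_2$ with $z_1=\zeta z$, where $\zeta$ is smooth, vanishes
near the edges and equals one on $\Omega_{\delta/8}$. We split
$m_y=m_{y,1}+m_{y,2}$ accordingly. As $\nabla^2z_1\in H^1(\Omega)$, its squared
$L^2$ norm over $\{\rho<t\}$ is at most $ct$. Summing over dyadic layers gives
$\norm{\sigma^{-1}\nabla^2z_1}\le ch^{-1/2}$. Lemma~\ref{lem:linear} and an
inverse inequality now yield
\[
 \abs{(\partial_nz_1-N_hz_1,\psi_h)_\Gamma}\le ch\norm{\psi_h}_\Gamma
 \quad\text{for all }\psi_h\in V_h^\partial.
\]
With $\psi_h=\sum_ym_{y,1}\phi_y$ we get $\sum_ym_{y,1}^2\le ch^4$. Finally,
$z_2$ vanishes on $\Omega_{\delta/8}$. Thus \eqref{eq:local} and \eqref{eq:my},
applied to $z_2$, give $\abs{m_{y,2}}\le ch^4$ for $y\in\Gamma_\delta$.
\end{proof}

\begin{lemma}\label{lem:reduction}
We have
\begin{gather}
 \alpha\norm{\oq_h-\hq}_\Gamma\le\norm{S_h^*(\ou-\ou_h)}_\Gamma
 \le c\norm{\ou-\ou_h},\label{eq:red1}\\
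 \norm{\ou-\ou_h}\le\norm{\ou-S_h\hq}\le c\norm{\ou-\ou_h}.\label{eq:red2}
\end{gather}
For admissible $s$ we further have $\norm{\oq-\hq}_\Gamma\le ch^{1/2+s}$ and
\begin{gather}
 \norm{\ou-\ou_h}\le c\norm{\oq-\hq}_{H^{-1/2}(\Gamma)}+ch^{1+s},
 \label{eq:redup}\\
 \norm{\ou-\ou_h}\ge c_0\norm{S(\oq-\hq)}-ch^{1+s}.\label{eq:redlow}
\end{gather}
\end{lemma}
\begin{proof}
The projection $\Pi_h$ is nonexpansive and monotone. By \eqref{eq:discopt}, the
first property gives \eqref{eq:red1}, and the second gives
$(\ou-\ou_h,\ou_h-S_h\hq)\ge0$. The latter implies the first inequality in
\eqref{eq:red2}. The second one follows from \eqref{eq:red1} and the boundedness
of $S_h$.

For $s<s_\Omega$, \eqref{eq:PV} and \eqref{eq:Sh} give
$\norm{\oq-\oq_h}_\Gamma+\norm{\ou-\ou_h}\le ch^{1/2+s}$, and the bound for
$\oq-\hq$ follows from \eqref{eq:red1}. For $s=\half$ it is contained in
Proposition~\ref{prop:E}. Finally,
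\[
 \ou-S_h\hq=S(\oq-\hq)+(S-S_h)\hq,
\]
and the last term is $O(h^{1+s})$ by Lemma~\ref{lem:state}. Together with
\eqref{eq:red2}, this proves \eqref{eq:redup} and \eqref{eq:redlow}.
\end{proof}

We shall have to test $g-g_h$ with functions that jump at the boundary of the
active set. For this purpose we measure smoothness in $L^1$. The proof uses the
description of such smoothness by Poisson integrals, see
\citet[Chapter V]{Stein}.

\begin{lemma}\label{lem:L1}
Let $u_d$ be H\"older continuous, let $G$ be a compact subset of a face $F$, and
let $0<\theta<1$. Let $v\in L^2(\Gamma)$ vanish outside $G$. If $v$, extended by
zero to the plane of $F$, satisfies
\[
 \norm{v(\cdot+\xi)-v}_{L^1(\R^2)}\le M\abs{\xi}^\theta
 \quad\text{for all }\xi\in\R^2,
\]
then $\abs{(g-g_h,v)_\Gamma}\le cMh^{1+\theta}$, with $c$ independent of $v$ and
$M$.
\end{lemma}
\begin{proof}
Let $M=1$. A shift longer than the diameter of $G$ shows $\norm{v}_{L^1}\le c$.
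Choose coordinates $x=(x',x_3)$ with $F\subset\{x_3=0\}$ and
$\Omega\subset\{x_3>0\}$. Let $U$ be the Poisson integral of $v$ in this
half-space. The Poisson kernel has integral one and its derivatives have integral
zero. Expressing the convolutions through differences of $v$, we therefore obtain
\[
 \norm{U(\cdot,t)-v}_{L^1(\R^2)}\le ct^\theta,\qquad
 \norm{\nabla^jU(\cdot,t)}_{L^1(\R^2)}\le ct^{\theta-j},\quad j=2,3.
\]
Take $\zeta\in C_c^\infty(\R^3)$ equal to one near $G$, with support disjoint
from $\Gamma\setminus F$, and put $w(x)=\zeta(x)U(x',x_3+h)$. On
$\bar\Omega\cap\supp\nabla\zeta$ the shifted function $U$ and its derivatives are
uniformly bounded. Hence
\[
 \norm{\Delta w}\le c,\qquad
 \norm{v-w}_{L^1(\Gamma)}+h\norm{\nabla^2w}_{L^1(\Omega)}
 +h^2\norm{\nabla^3w}_{L^1(\Omega)}\le ch^\theta.
\]
Since $W^{3,1}$ embeds into the continuous functions in three dimensions, the
Bramble--Hilbert lemma gives
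\[
 \norm{w-i_hw}_{L^1(\Gamma)}+\norm{\nabla(w-i_hw)}_{L^1(\Omega)}\le ch^\theta.
\]
The supports of $v$, $w$ and $i_hw$ keep a fixed distance from the edges. There
$g-g_h$ and $\nabla e$ are bounded by $ch$, by Proposition~\ref{prop:E}. Thus
\eqref{eq:flux2} with $w_h=i_hw$ yields
\[
 \abs{(g-g_h,v)_\Gamma}\le ch^{1+\theta}+\abs{(e,\Delta w)}
 \le ch^{1+\theta}+ch^2.\qedhere
\]
\end{proof}

\subsection{Error estimates for the state}

\begin{theorem}\label{th:first}
Let $u_d\in H^1(\Omega)$. For both control discretizations,
\[
 \norm{\ou-\ou_h}_{L^2(\Omega)}+\norm{\oq-\oq_h}_{H^{-1/2}(\Gamma)}\le ch.
\]
\end{theorem}
\begin{proof}
Let $s$ be admissible. By \eqref{eq:red1} and \eqref{eq:redup} it suffices to
estimate $(\oq-\hq,\psi)_\Gamma$ for $\norm{\psi}_{H^{1/2}(\Gamma)}=1$. On
quasi-uniform meshes, $\psi_h=P_h^\partial\psi$ satisfies
$\norm{\psi_h}_{H^{1/2}(\Gamma)}\le c$ and
$\norm{\psi-\psi_h}_\Gamma\le ch^{1/2}$.

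We call a node $y\in\Nh$ \emph{free} if both $g$ and $\hq$ take values in
$(q_a,q_b)$ on $\omega_y$. For such a node, \eqref{eq:sign} gives
$(\oq-\hq,\phi_y)_\Gamma=(g-g_h,\phi_y)_\Gamma$. Let $A\subset\Nh$ contain all
nodes that are not free, and put $\psi_h^A=\sum_{y\in A}\psi_h(y)\phi_y$. Then
\[
 (\oq-\hq,\psi)_\Gamma=(\oq-\hq,\psi-\psi_h)_\Gamma+(g-g_h,\psi_h)_\Gamma
 +(\oq-\hq,\psi_h^A)_\Gamma-(g-g_h,\psi_h^A)_\Gamma.
\]
We estimate the first term by Lemma~\ref{lem:reduction}, and the second by
Lemma~\ref{lem:linear} and \eqref{eq:admissible}. This gives
\begin{equation}\label{eq:split}
 \abs{(\oq-\hq,\psi)_\Gamma}\le ch^{1+s}
 +\abs{(\oq-\hq,\psi_h^A)_\Gamma}+\abs{(g-g_h,\psi_h^A)_\Gamma}.
\end{equation}
Since $g$ is continuous and vanishes on the edges, there is $\delta>0$ with
\begin{equation}\label{eq:delta}
 q_a/2\le g\le q_b/2\quad\text{on }\Gamma\setminus\Gamma_{4\delta}.
\end{equation}
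As $E_h\to0$ uniformly, all nodes outside $\Gamma_{3\delta}$ are free. We may
thus choose $A=\Nh\cap\Gamma_{3\delta}$. The last two terms of \eqref{eq:split}
are then bounded by
$c\norm{E_h}_{L^2(\Gamma_{2\delta})}\norm{\psi_h}_\Gamma\le ch$.
\end{proof}

\begin{theorem}\label{th:kappa}
Let $u_d\in H^1(\Omega)$ be H\"older continuous and let \eqref{eq:measure} hold
for some $\kappa\ge0$. For both control discretizations and all $0<s<s_\Omega$,
\[
 \norm{\ou-\ou_h}_{L^2(\Omega)}+\norm{\oq-\oq_h}_{H^{-1/2}(\Gamma)}
 \le c\bigl(h^{1+s}+h^{1+\frac34\kappa}\bigr).
\]
If $\oz\in W^{2,\infty}(\Omega)$, this also holds with $s=\half$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:first} we may assume $\kappa>0$. We use \eqref{eq:split} with
a smaller set $A$. Take $\delta$ from \eqref{eq:delta}. By
Lemma~\ref{lem:localreg} and Proposition~\ref{prop:E} there is $L>0$ such that,
on $\Gamma_\delta$, the function $g$ has Lipschitz constant $L$ and $E_h\le Lh$.
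We define
\[
 A=\bigl\{y\in\Nh:g(y)\notin[q_a+3Lh,\,q_b-3Lh]\bigr\},\qquad
 \mathcal A=\bigl\{x\in\Gamma:g(x)\notin(q_a,q_b)\bigr\},
\]
and $v=\mathbf 1_{\mathcal A}\psi_h$. The sets $A$, $\mathcal A$ and
$\Sigma_{4Lh}$ lie in $\Gamma_{4\delta}$. If $y\in\Gamma_{3\delta}$ is a node
outside $A$, then on $\omega_y$ we have $q_a+2Lh\le g\le q_b-2Lh$ and
$\abs{g-\hq}\le Lh$. Hence all nodes outside $A$ are free.

We claim that
\begin{equation}\label{eq:outside}
 \psi_h^A=v\quad\text{and}\quad(\oq-\hq)\,\psi_h^A=0
 \qquad\text{on }\Gamma\setminus\Sigma_{4Lh}.
\end{equation}
Let $x\notin\Sigma_{4Lh}$ and let $T$ be a boundary triangle containing $x$. If
$x\notin\mathcal A$, no vertex of $T$ belongs to $A$, and $\psi_h^A(x)=v(x)=0$.
Otherwise we have, say, $g(x)>q_b+4Lh$. Then all vertices of $T$ belong to $A$,
so that $\psi_h^A(x)=v(x)$. Moreover, $g_h>q_b$ within distance $2h$ of $x$. In
the variational case this gives $\hq(x)=q_b=\oq(x)$. In the piecewise linear case
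it gives $(\hq-g_h,\phi_y)_\Gamma<0$ for the vertices $y$ of $T$, and
\eqref{eq:nodal} leads to the same conclusion. This proves \eqref{eq:outside}.

By the equivalence of norms on each triangle and the embedding
$H^{1/2}(\Gamma)\hookrightarrow L^4(\Gamma)$, the functions $\psi_h$, $\psi_h^A$
and $v$ are bounded in $L^4(\Gamma)$. Hence
\begin{equation}\label{eq:layer}
 \abs{(\oq-\hq,\psi_h^A)_\Gamma}+\abs{(g-g_h,\psi_h^A-v)_\Gamma}
 \le ch\abs{\Sigma_{4Lh}}^{\frac34}\le ch^{1+\frac34\kappa}.
\end{equation}

It remains to estimate $(g-g_h,v)_\Gamma$. For a face $F$, the function
$v_F=\mathbf 1_Fv$ vanishes outside the compact set $G=\mathcal A\cap F$. Let
$\xi$ be parallel to $F$ with $\abs\xi\le\delta$. If one of the points $x$ and
$x+\xi$ lies in $G$, then both lie in $F\cap\Gamma_{3\delta}$. If exactly one
lies in $G$, then $x\in\Sigma_{L\abs\xi}$. Therefore
\[
 \norm{v_F(\cdot+\xi)-v_F}_{L^1(\R^2)}
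 \le\norm{\psi_h-\psi_h(\cdot-\xi)}_{L^1(G)}
 +\norm{\psi_h}_{L^1(\Sigma_{L\abs\xi})}
 \le c\abs\xi^{\half}+c\abs\xi^{\frac34\kappa}.
\]
For $\abs\xi>\delta$ the left side is bounded by a constant. Lemma~\ref{lem:L1}
with $\theta=\min(\half,\frac34\kappa)$ now gives
$\abs{(g-g_h,v)_\Gamma}\le ch^{1+\theta}$. We insert this and \eqref{eq:layer}
into \eqref{eq:split} and conclude by Lemma~\ref{lem:reduction}.
\end{proof}

\section{Examples and lower bounds}\label{sec:lower}

In all examples we prescribe $z\in X$ such that $\Delta z\in H^1(\Omega)$, the
functions $\Delta z$ and $g=\partial_nz$ are H\"older continuous, and
$0\le g\le q_b$. We then set
\begin{equation}\label{eq:ud}
 u_d=Sg+\alpha\Delta z.
\end{equation}
This desired state is H\"older continuous and belongs to $H^1(\Omega)$. By
\eqref{eq:optsys}, the optimal control is $\oq=g$, and $z$ is the scaled adjoint
state. We write $B_R$ for the ball of radius $R$ about the origin.

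\subsection{Oscillation of the discrete normal derivative}

Let $\J$ be the Union Jack triangulation of $\R^3$, that is, the barycentric
subdivision of the cubical grid with vertices $2\Z^3$. Its nodes are the points
of $\Z^3$, and it is cut out by the planes $x_i\in\Z$ and $x_i\pm x_j\in2\Z$.
Each unit cube is divided into six tetrahedra around the diagonal that joins its
vertex with even coordinates to its vertex with odd coordinates. This is the
reflected pattern familiar from refinement by bisection, see \citet{Maubach}.

We say that a mesh family has a \emph{Union Jack patch} if, in suitable Cartesian
coordinates and for some $R>0$, we have $\Omega\cap B_R=\{x_3>0\}\cap B_R$ and
the cells meeting $B_R$ are cells of $k\J$. Here $k=k(h)$ is comparable to $h$.

\begin{lemma}\label{lem:mesh}
Every convex polyhedron has a shape regular, quasi-uniform mesh family with a
Union Jack patch.
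\end{lemma}
\begin{proof}
Choose a cube $C=[-a,a]^2\times[0,2a]\subset\bar\Omega$ whose base lies in a
face. The planes of its sides cut $\bar\Omega$ into a complex of convex
polytopes, one of which is $C$. We take the barycentric subdivision of this
complex and label each vertex by the dimension of the cell of which it is the
barycenter. For even $N$, we map each tetrahedron affinely onto
$\{N\ge x_1\ge x_2\ge x_3\ge0\}$, sending the labels $0,1,2,3$ to $(0,0,0)$,
$(N,0,0)$, $(N,N,0)$, $(N,N,N)$. The image is a union of cells of $\J$, which we
pull back. The maps agree on common faces, so the mesh is conforming. The family
is shape regular and quasi-uniform because the coarse mesh is fixed. In $C$ each
map is composed of the scaling by $N/a$, a signed permutation of the coordinates
and a translation from $2\Z^3$. The last two preserve $\J$, so the mesh in $C$ is
$(a/N)\J$.
\end{proof}

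The oscillation will be detected by a discrete harmonic boundary layer. Let
$Z=(0,2)^2\times(0,\infty)$ and $\beta(t)=t-\lfloor t\rfloor-\half$.

\begin{lemma}\label{lem:Phi}
There is a continuous function $\Phi$ on $\{x_3\ge0\}$ which is piecewise linear
on $\J$, $2$-periodic in $x_1$ and $x_2$, and discrete harmonic at all nodes with
$x_3>0$, such that
\[
 \abs\Phi\le1,\qquad \abs{\Phi(x)}+\abs{\nabla\Phi(x)}\le c\exp(-x_3),\qquad
 c_*=\int_Z\beta(x_3)\,\partial_3\Phi\,dx>0.
\]
\end{lemma}
\begin{proof}
Define the class of a node $y\in\Z^3$ as the number of $i\in\{1,2\}$ for which
$y_i-y_3$ is odd. The diagonal of each unit cube joins its two nodes of class
$0$. The vertices $y^0,\dots,y^3$ of a cell $K$ form a path along three
orthogonal unit edges from one end of this diagonal to the other. Thus, for
affine $v$,
\[
 \int_K\abs{\nabla v}^2dx=\frac16\sum_{i=1}^3\bigl(v(y^i)-v(y^{i-1})\bigr)^2.
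\]
A unit edge belongs to eight cells if it has an endpoint of class $0$, and to
four cells otherwise. Up to a factor, the stiffness matrix is therefore the
seven-point stencil with weight $2$ on edges of the first kind and weight $1$ on
the others.

We try $\Phi(y)=a_i\nu^{y_3}$ at the nodes of class $i$, and put
$\mu=\nu+\nu^{-1}$. A horizontal step changes the class by one, and a vertical
step replaces $i$ by $2-i$. The conditions for discrete harmonicity are thus
\[
 6a_0=4a_1+\mu a_2,\qquad 8a_1=4a_0+2a_2+\mu a_1,\qquad 8a_2=4a_1+2\mu a_0.
\]
Substitution shows that they are solved by
\[
 a_0=8+\mu,\qquad a_1=-14-3\mu,\qquad a_2=6+2\mu,
\]
provided that $\mu^2=6\mu+52$. We take $\mu=3+\sqrt{61}$ and the corresponding
root $\nu\in(0,\frac1{10})$, which gives the decay.

Each triangle in a plane $x_3=j\in\Z$ has one vertex of each class, and
$a_0+a_1+a_2=0$. So $\Phi$ has mean zero on these planes, and integration by
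parts in each layer gives $c_*=-\int_Z\Phi\,dx$. In a unit cube, the nodes of
class $0$ belong to six cells and the other nodes to two. The integral of $\Phi$
over a unit cube in the layer $j<x_3<j+1$ is therefore
\[
 \frac1{24}(6a_0+4a_1+2a_2)(\nu^j+\nu^{j+1})
 =\frac{2-\mu}{12}(\nu^j+\nu^{j+1})<0.
\]
Hence $c_*>0$. Finally we divide $\Phi$ by $14+3\mu$.
\end{proof}

In the rest of this subsection and in the next one, the meshes have a Union Jack
patch. We fix $\chi\in C_c^\infty(B_{1/2})$ with $\chi\ge0$ and $\chi(0)>0$, and
put
\[
 \chi_\ell(x)=\chi(x/\ell),\qquad\Phi_h(x)=\Phi(x/k).
\]
We let $p\in C^3(\R^2)$ be a function with $p\ge0$ and $p(0)=0$. Constants do not
depend on $\ell$.

\begin{lemma}\label{lem:osc}
Let $z\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$ be equal to
$\half x_3^2+(p(x')-b)x_3$ near the origin, where $b\in\R$. Then there is
$\ell_0>0$ such that, for $2h\le\ell\le\ell_0$,
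\[
 \Bigl|\bigl(g-g_h,i_h(\chi_\ell\Phi_h)\bigr)_\Gamma
 -\frac{c_*k}4(\chi_\ell,1)_\Gamma\Bigr|\le c\,(h^2\ell+h\ell^3).
\]
\end{lemma}
\begin{proof}
Choose $\ell_0<R$ such that the formula for $z$ holds in $\Omega\cap B_{\ell_0}$.
All cells meeting $\supp\chi_\ell$ lie in $B_\ell$. We shall repeatedly use
\[
 \int_{\Omega\cap B_\ell}(x_3+h)^j\exp(-x_3/k)\,dx\le c\,\ell^2h^{j+1},
 \qquad j=0,1.
\]
By \eqref{eq:global} we have $\abs{\nabla e}\le ch$. Thus \eqref{eq:flux} and
\eqref{eq:product} give
\[
 \bigl(g-g_h,i_h(\chi_\ell\Phi_h)\bigr)_\Gamma
 =\bigl(\nabla e,\nabla i_h(\chi_\ell\Phi_h)\bigr)
 =(\chi_\ell\nabla e,\nabla\Phi_h)+O(h^2\ell).
\]
We split $e=(z-i_hz)+e_h$. The function $e_h\in V_h$ satisfies
$\abs{\nabla e_h}\le ch$, and hence $\abs{e_h}\le chx_3$ in $\Omega\cap B_\ell$.
Since $\Phi_h$ is discrete harmonic, we have
$(\nabla i_h(\chi_\ell e_h),\nabla\Phi_h)=0$. So \eqref{eq:product} gives
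\[
 \abs{(\chi_\ell\nabla e_h,\nabla\Phi_h)}
 \le c\int_{\Omega\cap B_\ell}\frac{h(x_3+h)}{\ell}\,
 \frac{\exp(-x_3/k)}h\,dx\le ch^2\ell.
\]

We turn to $z-i_hz$. The term $bx_3$ is interpolated exactly. Since
$\nabla p(0)=0$, the second derivatives of $x_3p(x')$ are bounded by $c\ell$ in
$B_\ell$, so this term contributes $O(h\ell^3)$. The vertices of each cell lie in
two consecutive planes $x_3\in k\Z$. Hence the interpolant of $\half x_3^2$ is
its one-dimensional interpolant, and the gradient of the error is
$(0,0,k\beta(x_3/k))$. This term contributes
\[
 \int_{x_3>0}\chi_\ell(x)\,\beta(x_3/k)\,(\partial_3\Phi)(x/k)\,dx.
\]
We divide the half-space into translates of the column $kZ$ by the periods of
$\Phi_h$. Only $O(\ell^2/h^2)$ of them meet $\supp\chi_\ell$. On each of these we
replace $\chi_\ell$ by its mean over the base. The pointwise error is at most
$c(x_3+h)/\ell$, so the total error is $O(h^2\ell)$. The base has area $4k^2$,
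and the remaining factor of the integrand has integral $c_*k^3$ over the column.
This proves the assertion.
\end{proof}

\subsection{Controls that touch a bound}

Choose $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$, equal to one near the
origin, and such that $p(x')\le q_b$ on $\supp\zeta$. We define $u_d$ by
\eqref{eq:ud} with
\begin{equation}\label{eq:example}
 z(x)=\zeta(x)\Bigl(\half x_3^2-\bigl(q_b-p(x')\bigr)x_3\Bigr),
 \qquad\text{so that}\qquad \oq=g=\zeta\,(q_b-p).
\end{equation}
Here $z\in W^{2,\infty}(\Omega)$, so $s=\half$ is admissible. By
Proposition~\ref{prop:E}, \eqref{eq:red1} and Theorem~\ref{th:first},
\begin{equation}\label{eq:exupper}
 \norm{E_h}_{L^\infty(\Gamma)}+\norm{\oq-\oq_h}_\Gamma+\norm{\ou-\ou_h}\le ch.
\end{equation}
Where the gap $p$ is small compared with $h$, the upper bound turns the
oscillation of $g_h$ into an error whose mean is of order $h$.

\begin{proposition}\label{prop:bias}
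In the example \eqref{eq:example} there are $\varepsilon>0$ and $c_0>0$ with the
following property. If $h/\varepsilon\le\ell\le\varepsilon$ and
$p(x')\le\varepsilon h$ for $\abs{x'}\le\ell$, then
\begin{equation}\label{eq:bias}
 (\oq-\hq,\chi_\ell)_\Gamma\ge c_0h\ell^2
 \qquad\text{and}\qquad
 \norm{S(\oq-\hq)}\ge c_0h\ell^{\frac32}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\varepsilon\le\min(\half,\ell_0)$ be so small that $\zeta=1$ on
$B_\varepsilon$. The constants below do not depend on $\varepsilon$. As
$\oq\ge0$, \eqref{eq:exupper} shows that $\hq>q_a$ on $\Gamma$. Hence
\eqref{eq:sign} and $g\le q_b$ give $(q_b-\hq,\phi_y)_\Gamma\ge m_y$ for all
$y\in\Nh$. The left side is also nonnegative. Since $\abs{\Phi_h}\le1$, it
follows that
\[
 2(q_b-\hq,\phi_y)_\Gamma\ge2\max(m_y,0)\ge\bigl(1+\Phi_h(y)\bigr)m_y.
\]
We multiply by $\chi_\ell(y)\ge0$ and sum over $y$ to obtain
\[
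 2(q_b-\hq,i_h\chi_\ell)_\Gamma\ge(g-g_h,i_h\chi_\ell)_\Gamma
 +\bigl(g-g_h,i_h(\chi_\ell\Phi_h)\bigr)_\Gamma=I_1+I_2.
\]
By Lemma~\ref{lem:osc}, $I_2\ge(c_0-c\varepsilon)h\ell^2$. For $I_1$ we note that
\[
 \norm{\chi_\ell-i_h\chi_\ell}_{L^1(\Gamma)}\le ch\ell,\qquad
 \norm{\chi_\ell(\cdot+\xi)-\chi_\ell}_{L^1(\R^2)}
 \le c\min(\ell^2,\ell\abs\xi)\le c\,\ell^{\frac32}\abs\xi^{\half}.
\]
Thus \eqref{eq:exupper} and Lemma~\ref{lem:L1} with $\theta=\half$ give
$\abs{I_1}\le ch^2\ell+ch^{3/2}\ell^{3/2}\le c\varepsilon^{1/2}h\ell^2$. On
$\Gamma\cap B_\ell$ we have $q_b-\oq=p\le\varepsilon h$. Using
\eqref{eq:exupper} once more, we arrive at
\[
 (\oq-\hq,\chi_\ell)_\Gamma
 \ge(q_b-\hq,i_h\chi_\ell)_\Gamma-c\varepsilon h\ell^2-ch^2\ell
 \ge\bigl(c_0-c\varepsilon^{\half}\bigr)h\ell^2.
\]
For small $\varepsilon$ this is the first estimate. The function
$\varphi=-x_3\chi_\ell\in X$ satisfies $\partial_n\varphi=\chi_\ell$ and
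$\norm{\Delta\varphi}\le c\ell^{1/2}$. Inserting it into \eqref{eq:veryweak}
gives the second one.
\end{proof}

\begin{theorem}\label{th:lower}
Let the meshes have a Union Jack patch, and let $u_d$ be given by \eqref{eq:ud}
and \eqref{eq:example}. The following statements hold for both control
discretizations.
\begin{enumerate}
\item Let $p=0$. Then $\oq$ is infinitely differentiable and supported inside one
face, and
\[
 \liminf_{h\to0}\,h^{-1}\norm{\ou-\ou_h}_{H^{-j}(B)}>0
\]
for every ball $B\subset\Omega$ and every integer $j\ge0$.
\item Let $p(x')=\abs{x'}^{2/\kappa}$ with $0<\kappa<\frac23$. Then the active
set is a single point, \eqref{eq:measure} holds, and
\[
 c_0h^{1+\frac34\kappa}\le\norm{\ou-\ou_h}_{L^2(\Omega)}\le ch^{1+\frac34\kappa}.
\]
\item Let $p(x')=\exp(-\abs{x'}^{-2})$. Then $\oq$ is infinitely differentiable,
the active set is a single point, and
\[
 \norm{\ou-\ou_h}_{L^2(\Omega)}\ge c_0h\abs{\ln h}^{-\frac34}.
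\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the last two statements we take $\ell=(\varepsilon h)^{\kappa/2}$ and
$\ell=\abs{\ln(\varepsilon h)}^{-1/2}$, respectively.
Proposition~\ref{prop:bias} applies for small $h$, and \eqref{eq:redlow} gives
\[
 \norm{\ou-\ou_h}\ge c_0h\ell^{\frac32}-ch^{\frac32}.
\]
In both cases the first term dominates, and $\oq$ equals a bound only at the
origin. In the second statement, $\Sigma_t$ lies in the disc $\{p\le t\}$ of area
$\pi t^\kappa$ for small $t$. So \eqref{eq:measure} holds, and the upper bound is
Theorem~\ref{th:kappa} with $s=\half$.

Now let $p=0$. By \eqref{eq:exupper}, $f_h=h^{-1}(\ou-\ou_h)$ is bounded in
$L^2(\Omega)$. Suppose that $f_h\to0$ in $H^{-j}(B)$ along a sequence $h\to0$.
After passing to a subsequence, $f_h$ converges weakly in $L^2(\Omega)$ to a
function $f$ that vanishes on $B$. By Lemma~\ref{lem:state} and
\eqref{eq:exupper}, $f_h$ differs by $O(h^{1/2})$ from the harmonic function
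$h^{-1}S(\oq-\oq_h)$. Hence $f$ is harmonic, and so $f=0$ in $\Omega$.

The operator $S^*\colon L^2(\Omega)\to L^2(\Gamma)$ is compact, since it is
bounded into $H^{1/2}(\Gamma)$. By \eqref{eq:Sh}, $S_h^*\to S^*$ in norm. Thus
$\norm{S_h^*f_h}_\Gamma\to0$, and \eqref{eq:red1} gives
$\norm{\oq_h-\hq}_\Gamma=o(h)$. With the fixed value $\ell=\varepsilon$ and
$\varphi=-x_3\chi_\ell$ we obtain
\[
 (\oq-\hq,\chi_\ell)_\Gamma=\bigl(S(\oq-\oq_h),\Delta\varphi\bigr)+o(h)
 =h\,(f_h,\Delta\varphi)+o(h)=o(h).
\]
This contradicts \eqref{eq:bias}.
\end{proof}

\begin{remark}
In these examples the constraints have no influence on the continuous solution. If
we keep $u_d$ and increase $q_b$ by any fixed amount, then $(\oq,\ou)$ is
unchanged and $\Sigma_t$ is empty for small $t$. Theorem~\ref{th:kappa} then
gives $\norm{\ou-\ou_h}\le ch^{3/2}$ on the same meshes. The order $\frac{11}8$
mentioned in the introduction belongs to $p(x')=\abs{x'}^4$. The third example
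shows that strict complementarity almost everywhere guarantees no algebraic order
above one.
\end{remark}

\subsection{Inactive bounds}

It remains to show that the first term in \eqref{eq:intro2} is needed as well.

\begin{proposition}\label{prop:inactive}
In each of the following cases there is a H\"older continuous
$u_d\in H^1(\Omega)$ such that \eqref{eq:measure} holds for every $\kappa$ and
the stated bound holds for both control discretizations.
\begin{enumerate}
\item If the meshes have a Union Jack patch, then
$\norm{\ou-\ou_h}\ge c_0h^{3/2}$.
\item If $\lambda_\Omega<\frac32$, then
$\norm{\ou-\ou_h}\ge c_0h^{\lambda_\Omega}$ on every shape regular, quasi-uniform
mesh family.
\end{enumerate}
\end{proposition}
\begin{proof}
In both examples $g$ takes values in a compact subset of $(q_a,q_b)$, so
$\Sigma_t$ is empty for small $t$.

For the first one we take $z=\half\zeta x_3^2$ with $\zeta$ as above. Then $g=0$
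and $\ou=0$. By Proposition~\ref{prop:E} we have $g_h\in Q_{\mathrm{ad},h}$, so
$\hq=g_h$. Lemma~\ref{lem:osc} with a small fixed $\ell$ shows
$\norm{g_h}_\Gamma\ge c_0h$. From \eqref{eq:red2} and the inverse trace
inequality we get
\[
 \norm{\ou-\ou_h}\ge c_0\norm{S_hg_h}\ge c_0h^{\half}\norm{g_h}_\Gamma
 \ge c_0h^{\frac32}.
\]

For the second one we use the edge singular function, as in the numerical example
of \citet{PV}. Write $\lambda=\lambda_\Omega$ and $\omega=\omega_\Omega$. We
place the origin inside an edge with angle $\omega$, and take a ball about it in
which $\Omega$ coincides with the wedge $0<\vartheta<\omega$, in cylindrical
coordinates $(r,\vartheta,x_3)$. Let $\zeta\ge0$ be a smooth cutoff function in
this ball, equal to one near the origin. Put
$z=-t\zeta r^\lambda\sin(\lambda\vartheta)$. Then $\Delta z$ is H\"older
continuous and lies in $H^1(\Omega)$, and $g=t\lambda\zeta r^{\lambda-1}$. We fix
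$t>0$ so small that $g<q_b$. The harmonic function
\[
 u_*=t\lambda r^{\lambda-1}\,
 \frac{\cos\bigl((\lambda-1)(\vartheta-\omega/2)\bigr)}
 {\cos\bigl((\pi-\omega)/2\bigr)}\in H^1(\Omega)
\]
has the trace $g$ near the origin. By localization and convexity, $\ou-u_*$ is in
$H^2$ near the origin.

In this neighborhood there are at least $c_0/h$ cells with a vertex on the edge.
Each contains a ball of radius $c_0h$ whose center is within distance $h$ of the
edge. The function $u_*$ is homogeneous of degree $\lambda-1$, independent of
$x_3$, and affine on no ball. By scaling and compactness, its squared $L^2$
distance from the affine functions on such a ball is at least
$c_0h^{2\lambda+1}$. We sum over these cells and approximate $\ou-u_*$ by its
interpolant. This gives $\norm{\ou-\ou_h}\ge c_0h^\lambda-ch^2$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix a convex polyhedron $\Omega$, numbers $\alpha>0$, $q_a<0<q_b$ and
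$\kappa\ge0$, and one of the two control discretizations. Consider the exponents
$t$ such that $\norm{\ou-\ou_h}_{L^2(\Omega)}=O(h^t)$ for all shape regular,
quasi-uniform mesh families and all H\"older continuous $u_d\in H^1(\Omega)$ for
which \eqref{eq:measure} holds. Their supremum is
\[
 \min\Bigl(\frac{\pi}{\omega_\Omega},\ \frac32,\ 1+\frac34\kappa\Bigr).
\]
It is attained whenever the last entry is smaller than the other two.
\end{corollary}
\begin{proof}
Theorem~\ref{th:kappa} shows that all smaller exponents are valid, and it gives
the last statement. Larger exponents are excluded by Lemma~\ref{lem:mesh},
Proposition~\ref{prop:inactive} and, for $0\le\kappa<\frac23$, the first two
parts of Theorem~\ref{th:lower}.
\end{proof}

\end{document}
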